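# The Optimal Noise Computable from Training Data: Minimax Generalization Error of Noisy Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. showed that, under a trace constraint, an information-theoretical generalization bound for Stochastic Gradient Langevin Dynamics (SGLD) is minimized by the square root of the population gradient covariance. A learner does not know this matrix, and the minimizer of a bound need not minimize the error. We optimize the generalization error itself, over every centered noise that can be computed from the training gradients. Suppose the gradient covariance has eigenvalues at most $\lambda_1\ge\lambda_2\ge\cdots>0$, the dimension is unrestricted, and the noise has energy at most $c$. At minibatch noise levels, the minimax error after $T\ge2$ steps on $n$ examples is, up to universal constants,
$$\min\Big\{1,\ \frac Tn\sum_j\min\Big(1,\frac{\lambda_j}c\Big)+\frac{\sqrt T}{n}\sum_{\lambda_j\ge c}\sqrt{\frac{\lambda_j}c}\Big\}.$$
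An optimal noise is built from small determinantal samples of the gradients. The noise of Stochastic Gradient Descent (SGD) attains this rate when the batch size is below the effective rank of the covariance, and can be polynomially worse above it. Gaussian noise shaped by the empirical covariance, or by its square root, can overfit completely in two steps.

## 1 Introduction

Noise in gradient methods affects how well the trained model generalizes. For non-convex losses, the main quantitative account of this effect is information-theoretical: noise limits what each update reveals about an example, and this limits the generalization error [2, 3, 4]. Experiments also indicate that the noise of SGD does better than isotropic noise of the same size [5].

Wang et al. [1] therefore asked which noise is best. They fixed the trace of the noise covariance to protect the training loss, and minimized a generalization bound over Gaussian noises. Their solution is the square root of the population gradient covariance. They used its empirical version in experiments, and read the result as evidence in favor of the noise of SGD.

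This leaves three gaps. The optimized quantity is an upper bound. The competing noises are Gaussian, so SGD is not among them. Finally, a covariance estimated from the training set can itself disclose the training set. We address all three through one question:

<p align="center"><i>Among all noises that a learner can compute, which has the smallest generalization error?</i></p>

We answer it in the minimax sense, for every spectrum and without logarithmic losses. Let $b$ be the batch size whose sampling noise has energy $c$, and let $k=\sum_j\min(1,\lambda_j/c)\le b$ be the effective dimension at that noise level. SGD exposes $b$ examples per step, and can overfit after about $n/b$ steps. We show that every noise can be forced to expose about $k$ new examples per step, and that some noise generalizes for about $n/k$ steps.

Our contributions are as follows.

1. We construct a noise that attains the rate in the abstract. It needs no eigenvectors of the population covariance, no auxiliary data, and no gradient moments beyond the second.
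2. We prove a matching lower bound on the true error. It covers non-Gaussian noises that depend on the data and on the whole history.
3. We determine when the noise of SGD is optimal. We also show that no data-computed Gaussian covariance improves the order of its worst-case error.

### 1.1 Related Works

**Generalization and the structure of the noise.** The closest work is [1]. Information-theoretical bounds have since been given for SGD and its diffusion approximation [6, 7]. Vary et al. [8] relate the stability of preconditioned SGD to an effective dimension. Wu et al. [9] give evidence that non-minibatch noises with the covariance of SGD can generalize like SGD. These works do not compare all noise laws at a fixed energy. Our upper bound starts from leave-one-out stability [10, 11], with a comparison process modeled on the priors of [1, 4].

**Private mean estimation.** The trace of the square root of the covariance governs unbiased private mean estimation [12] and private estimation with known covariance [13]. Gaucher et al. [14] show that dimension-free private estimation can fail when the covariance is unknown, because unobserved directions cannot be masked. That obstruction also appears in our lower bound. Their result concerns one private release, whereas we determine the error of a whole adaptive training run. Subspaces learned from public gradients are used in [15, 16], and [15] splits each gradient into a projection and a residual. We use the same split, but must take the examples that define the subspace from the training set.

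**Adaptive data analysis.** Livni [17] reduces adaptive statistical queries to gradient descent with first-order access, and bounds the sample size needed for accurate population gradients. We need a reduction that preserves a prescribed spectrum and ends in a gap in the loss. It uses the random rotations of [18]. One of our attacks adapts interactive fingerprinting, including the removal of accused examples [19, 20], with the integration by parts of the score attack [21].

**Determinantal sampling.** The facts we use about determinantal point processes are known [22, 23]. These processes have also been used to reduce minibatch variance [24]. Here they control disclosure under repeated, adaptive use of the data.

## 2 Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$, $|\cdot|$ for the Euclidean norm, and $\Sigma^+$ for the pseudoinverse. The symbol $\asymp$ hides universal constants unless stated otherwise.

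**Supervised learning.** A problem consists of a dimension $d$, a distribution $\mathcal D$, and a measurable loss $\ell(w;z)\in[0,1]$ that is continuously differentiable in $w\in\mathbb R^d$. The sample is $S=(z_1,\dots,z_n)\sim\mathcal D^n$. With $\mathcal R_{\mathcal D}$ and $\mathcal R_S$ the population and empirical risks, the generalization error of the last iterate is
$$\operatorname{Gerr}=\mathbb E[\mathcal R_{\mathcal D}(W_T)-\mathcal R_S(W_T)].$$

**Noise rules.** Fix arbitrary step sizes $\eta_t>0$. Starting from $W_0=0$, let
$$W_t=W_{t-1}-\eta_tg_t,\qquad g_t=\frac1n\sum_{i=1}^nv_{t,i}+\xi_t,\qquad v_{t,i}=\nabla\ell(W_{t-1};z_i).$$
A *noise rule* specifies, in each dimension, $\xi_t$ as a measurable function of $(v_{s,i})_{s\le t,\,i\le n}$ and independent random seeds for steps $1,\dots,t$. Minibatch sampling is a noise rule. So is Gaussian noise with any covariance computed from the training gradients.

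**Determinantal sampling.** Given vectors $(v_i)_{i\in A}$ and $s>0$, write $E\sim\operatorname{DPP}(A,s)$ if
$$\mathbb P(E)\propto\det[\langle v_i,v_j\rangle/s]_{i,j\in E},\qquad E\subseteq A.$$
The empty determinant is $1$. Exact sampling takes polynomial time [22]. Let $V_E=\operatorname{span}\{v_i:i\in E\}$ and $\pi_i=\mathbb P(i\in E)$.

**Lemma 1.**

- (a) $\pi_i=v_i^\top(s\mathbb I+\sum_{j\in A}v_jv_j^\top)^{-1}v_i$, and $\mathbb P(i,j\in E)\le\pi_i\pi_j$ for $i\ne j$.
- (b) Given $i\notin E$, the law of $E$ is $\operatorname{DPP}(A\setminus i,s)$.
- (c) For every function $f$, $\ \mathbb E[f(E)\operatorname{dist}(v_i,V_E)^2]=s\,\mathbb E[f(E\setminus i)\mathbf 1_{i\in E}]$.
- (d) For $G\subseteq A$ and every orthogonal projection $O$,
$$\sum_{i\in G}\pi_i\le\operatorname{rank}O+\frac1s\sum_{i\in G}|(\mathbb I-O)v_i|^2.$$

The proof is recalled in Appendix A.

## 3 Formulate the Problem: Noise Energy and Minimax Error

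### 3.1 Constraint on the Noise

**Constraint 1.** For all input gradients and all earlier seeds, averaging over the seed of step $t$ gives $\mathbb E\xi_t=0$ and $\mathbb E|\xi_t|^2\le c$.

This is the trace constraint of [1], applied to the total gradient noise. If $\mathcal R_S$ is $\beta$-smooth, every such rule has the same conditional descent guarantee:
$$\mathbb E\,\mathcal R_S(W_t)\le\mathcal R_S(W_{t-1})-\eta_t\Big(1-\frac{\beta\eta_t}2\Big)|\nabla\mathcal R_S(W_{t-1})|^2+\frac{\beta\eta_t^2c}2.$$

### 3.2 The Generalization Error as the Target

Let $\lambda=(\lambda_j)_{j\ge1}$ be positive, non-increasing and summable. Let $\mathcal P(\lambda)$ contain all problems, in all finite dimensions, such that for every $w$ the matrix $\operatorname{Cov}_{\mathcal D}\nabla\ell(w;z)$ exists and has $j$-th largest eigenvalue at most $\lambda_j$. Its eigenvectors may vary with $w$, and the mean gradient is unrestricted.

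**Problem 1.** Determine
$$\operatorname{Gen}^*=\inf_{\text{rules obeying Constraint 1}}\ \sup_{\mathcal P(\lambda)}\ |\operatorname{Gerr}|,$$
where the rule may depend on $n,T,c,\lambda$ and the step sizes.

The answer uses four quantities:
$$b=\sum_j\frac{\lambda_j}c,\qquad k=\sum_j\min\Big(1,\frac{\lambda_j}c\Big),\qquad \kappa=\sum_{\lambda_j\ge c}\sqrt{\frac{\lambda_j}c},\qquad \Phi=Tk+\sqrt T\kappa.$$
A batch of $b$ fresh examples with spectrum $\lambda$ has noise energy $c$. Directly from the definitions,
$$\min(1,b)\le k\le b\le k+\kappa^2,\qquad \kappa\le\sqrt{kb}.\tag{1}$$

## 4 Obtain the Optimal Noise from the Training Gradients

**Theorem 1.** Let $T\ge2$ and $1\le b\le n/250$. For every spectrum $\lambda$ and all step sizes,
$$10^{-5}\min\{1,\Phi/n\}\ \le\ \operatorname{Gen}^*\ \le\ 3000\min\{1,\Phi/n\}.$$

By (1), $Tk\le\Phi\le Tk+\sqrt{Tkn}$. Hence **the minimax error tends to zero if and only if $Tk/n\to0$**. The square root found in [1] appears in the term $\sqrt T\kappa$, now as a feature of the true error. The length of safe training is set by the other term.

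We describe the two halves of the proof here and give the details in Appendices B and C.

**The optimal noise.** Fix an integer $L\ge0$. Put $c_0=c$ and $c_l=4^lTc$ for $1\le l\le L$.

> **Algorithm 1.** Start with the active set $A_1=[n]$. At step $t$, write $v_i=v_{t,i}$.
>
> 1. Independently for $l=0,\dots,L$, draw $E_l\sim\operatorname{DPP}(A_t,nc_l)$. Let $P_l$ be the orthogonal projection onto $V_{E_l\cup\dots\cup E_L}$, and let $P_{L+1}=0$.
> 2. Set $\Xi=\sum_{l=0}^L2^l(P_l-P_{l+1})$ and $\Sigma_t=c\,\Xi/(2\operatorname{tr}\Xi)$, with $\Sigma_t=0$ if $\Xi=0$.
> 3. For $i\in A_t$, let $r_i=(\mathbb I-P_0)v_i$. Put $i$ into a set $E'$ independently with probability $q_i=\min\{1,2|r_i|^2/(nc)\}$.
> 4. With a fresh Gaussian vector, output
> $$\xi_t=\frac1n\sum_{i\in A_t,\ q_i>0}\Big(\frac{\mathbf 1_{i\in E'}}{q_i}-1\Big)r_i+\mathcal N(0,\Sigma_t).$$
> 5. Call the indices in $E_0\cup\dots\cup E_L\cup E'$ *selected*, and remove them from $A_t$ to obtain $A_{t+1}$.

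Given $E_0,\dots,E_L$, the two parts of $\xi_t$ are independent and centered, and each has energy at most $c/2$. So Constraint 1 holds. Selected examples stay in the empirical gradient with their full weight. The algorithm only stops protecting them.

The matrix $\Xi$ acts as a low-rank substitute for the square root. If $\hat M=\frac1n\sum_{i\in A_t}v_iv_i^\top$, the projection onto $V_{E_l}$ has mean $\hat M(\hat M+c_l\mathbb I)^{-1}$ [23]. Moreover, $\sum_l2^lx/(x+c_l)\asymp\sqrt{x/(Tc)}$ for $Tc\le x\le c_L$. This explains the design, and is not used in the proof.

**Theorem 2.** Let $N=\sum_{l=0}^L2^l\big(1+\sum_j\min(1,\lambda_j/c_l)\big)$. If $b\le n/250$ and $2^LTN\le n/500$, then on every problem in $\mathcal P(\lambda)$ Algorithm 1 satisfies
$$|\operatorname{Gerr}|\le\frac{41}n\Big(TN+\sqrt{2^{-L}b\,TN}\Big).$$

The upper bound in Theorem 1 follows by taking the least $L\ge0$ with $2^L\ge b/(32\Phi)$. With $L=0$ the algorithm needs neither $\lambda$ nor $T$. In the range of Theorem 1 its error is then $O((Tk+\sqrt{Tkb})/n)$, which already has the optimal order for $T\ge b/k$.

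The difficulty in Theorem 2 is a feedback effect. The Gaussian updates slowly disclose some examples that were never selected. The covariance assumption gives no control of their later gradients. These gradients can enlarge the sampled subspaces, which dilutes the noise and discloses more examples. We bound the total size $R$ of the determinantal samples and the total Gaussian disclosure $K$ in terms of each other. The inequalities close once we take a maximum over all processes in which some examples are replaced by placeholders.

**The lower bound.** Let $\kappa'=\sum_{\lambda_j\ge10^4c}\sqrt{\lambda_j/c}$.

**Theorem 3.** Let $T\ge2$ and $b\le n$. For every rule obeying Constraint 1, $\sup_{\mathcal P(\lambda)}\operatorname{Gerr}$ is at least each of
$$\text{(a)}\ \ \min\Big\{\frac12,\frac{(T-1)k}{320\,n}\Big\},\qquad\qquad\text{(b)}\ \ \min\Big\{\frac5{12},\frac{\sqrt{T-1}\,\kappa'}{2400\,n}\Big\}.$$

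Since $\kappa\le\kappa'+100k$, we have $\Phi\le101Tk+\sqrt T\kappa'$. Together with $T\le2(T-1)$, Theorem 3 gives the lower bound in Theorem 1.

For (a), each gradient has a cluster direction and a faint identifier placed in the tail of the spectrum. In high dimension a rule can move along a cluster direction only by using a gradient from that cluster, which reveals its identifier. Constraint 1 forces about $k$ such moves per step. The loss then removes the data-dependent part of each revealed gradient, so new examples are needed at the next step. Part (b) is a fingerprinting argument with coordinate weights proportional to $\sqrt{\lambda_j}$.

## 5 Extension: SGD and SGLD with a Data-dependent Covariance

Consider the family of updates in [1]. At each step, $g_t$ is the average gradient over a fresh uniform subset of $B$ training examples, plus $\mathcal N(0,\Sigma_t)$. Here $\Sigma_t$ is any function of the observed training gradients with $\operatorname{tr}\Sigma_t\le c$. We do not charge the minibatch noise to this budget.

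**Theorem 4.** Let $T,n\ge2$.

- (a) For every choice of $\Sigma_t$, $\ \sup_{\mathcal P(\lambda)}\operatorname{Gerr}\ge1-(1-\frac B{2n})^{T-1}$.
- (b) For SGD, that is $\Sigma_t=0$, every problem has $|\operatorname{Gerr}|\le TB/n$.
- (c) Let $\hat C_t$ be the empirical covariance of all $n$ gradients, and let $p>0$. If $\Sigma_t=c\,\hat C_t^p/\operatorname{tr}\hat C_t^p$ whenever $\hat C_t\ne0$, then $\sup_{\mathcal P(\lambda)}\operatorname{Gerr}=1$ for every $B$.

Part (b) is the standard sampling bound. With (a), it shows that the best worst-case error in this family is of order $\min\{1,TB/n\}$, and that plain SGD attains it.

Now take $B=\lceil b\rceil$, so that SGD has the nominal noise level of Theorem 1, and suppose $Tb\le n$. By (1), $Tk\le\Phi\le2T\sqrt{kb}$. The ratio of the worst-case error of SGD to $\operatorname{Gen}^*$ therefore lies between $\sqrt{b/k}$ and $b/k$, up to constants. Thus **SGD attains the minimax rate if and only if $k\asymp b$**. This holds whenever $b$ is at most the effective rank $\sum_j\lambda_j/\lambda_1$, since then $k=b$.

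For an example, let $\lambda_j=j^{-\alpha}$ with $\alpha>2$. Then $k\asymp b^{1/\alpha}$, with constants depending on $\alpha$.

| Noise | Steps before the worst-case error is constant |
|---|---|
| Gaussian, empirical covariance or its square root | at most $2$ |
| SGD with batch size $\lceil b\rceil$ | order $n/b$ |
| Algorithm 1, optimal among computable noises | order $n/b^{1/\alpha}$ |
| Population square root of [1], which requires $\mathcal D$ | at least order $n^2/b$ |

The last row comes from the bound $O(\sqrt{T/c}\,\sum_j\sqrt{\lambda_j}/n)$ that Theorems 1 and 2 of [1] give for full batches. Comparing the last two rows shows that no way of estimating the covariance from training gradients can preserve that dimension-free guarantee.

## 6 Conclusion and Future Direction

We determined, up to constants, the smallest generalization error that a noise computed from the training gradients can guarantee. The effective dimension of the gradient covariance fixes the number of safe steps. Minibatch noise attains the optimal rate for small batches, and determinantal noise attains it throughout $1\le b\le n/250$.

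These are worst-case statements. As in the generalization bounds of [1], the class imposes no quantitative smoothness. Our hard losses are infinitely differentiable, but have large derivatives and high dimension. The minimax rate under a fixed dimension or smoothness constant remains open, as does the range $b>n/250$. Algorithm 1 uses all per-example gradients, and we have not tested it experimentally.

---

# Supplementary Materials

Appendix A proves Lemma 1. Appendix B proves the upper bounds of Section 4, Appendix C proves Theorem 3, and Appendix D proves Theorem 4. Notation introduced in Appendix B is local to it.

## A Preliminaries

*Proof of Lemma 1.* Let $\mathbf L=[\langle v_i,v_j\rangle/s]$ and $\mathbf K=\mathbf L(\mathbf L+\mathbb I)^{-1}$. By [22, Theorem 2.2], $\mathbb P(F\subseteq E)=\det\mathbf K_F$ for every $F\subseteq A$. The diagonal of $\mathbf K$ is the expression in (a), and $\mathbb P(i,j\in E)=\pi_i\pi_j-\mathbf K_{ij}^2$.

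Part (b) is immediate from the definition. For (c), the distance vanishes when $i\in E$. Otherwise, the base-times-height formula for Gram determinants gives $\mathbb P(E)\operatorname{dist}(v_i,V_E)^2=s\,\mathbb P(E\cup i)$.

For (d), let $M=\frac1s\sum_{i\in G}v_iv_i^\top$. By (a), deleting vectors can only increase the remaining $\pi_i$. Hence $\sum_{i\in G}\pi_i\le\operatorname{tr}M(M+\mathbb I)^{-1}$. Split this trace along $O$ and $\mathbb I-O$. Use $M(M+\mathbb I)^{-1}\preceq\mathbb I$ on the first part and $M(M+\mathbb I)^{-1}\preceq M$ on the second. ∎

## B Supplementary Materials of Section 4: The Upper Bound

### B.1 Processes with Placeholders

Fix a problem in $\mathcal P(\lambda)$, and let $\mu_t=\mathbb E_{z\sim\mathcal D}\nabla\ell(W_{t-1};z)$. For $I\subseteq[n]$, define a process with law $Q_I$ and expectation $\mathbb E_I$ as follows. Draw $S\sim\mathcal D^n$, run Algorithm 1 from $A_1=I$ with $n$ unchanged, and use the update
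$$g_t=\frac1n\Big[\sum_{i\in I\setminus A_t}v_i+\sum_{i\in A_t}P_0v_i+\sum_{i\in E'}\frac{r_i}{q_i}+(n-|I|)P_L\mu_t\Big]+\mathcal N(0,\Sigma_t).$$
The real algorithm is $Q_{[n]}$. Let $\Pi_t$ record all sampled index sets and updates through step $t$. Under $Q_{I\setminus i}$, the example $z_i$ is independent of $(S_{-i},\Pi_T)$, where $S_{-i}$ omits $z_i$. "Given the past" will mean given $(S,\Pi_{t-1})$.

For $i\in A_t$, let $\pi_{l,i}$ be the probability of $i\in E_l$ given the past. Put
$$\omega_i=\sum_l2^l\pi_{l,i},\qquad D_t=\sum_{i\in A_t}\omega_i.$$

Compare $Q_I$ and $Q_{I\setminus i}$ at a common past in which $i\in I$ has not been selected. By Lemma 1(b), each outcome of the index sets that avoids $i$ has probability under $Q_I$ equal to its probability under $Q_{I\setminus i}$ times
$$(1-q_i)\prod_l(1-\pi_{l,i})\le1.\tag{2}$$
Given these sets, the two updates are Gaussian with the same covariance. Their means differ by a vector in the range of $\Sigma_t$, namely
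$$\Delta_i=\frac1n\Big[P_L(v_i-\mu_t)+\sum_{l<L}(P_l-P_{l+1})v_i\Big].\tag{3}$$

Define a stopped log-likelihood ratio, starting from $Y_{i,0}=0$. Call $i$ *good* at step $t$ if $i\in A_t$ and $Y_{i,t-1}\le1$, and let $G_t$ be the set of good indices.

- If $i\in G_t$ is not selected at step $t$, add to $Y_i$ the log-ratio of the two Gaussian densities at $g_t$. Set $x_{i,t}^2=\Delta_i^\top\Sigma_t^+\Delta_i$.
- Otherwise leave $Y_i$ unchanged, and set $x_{i,t}=0$.

Under $Q_I$, given the past and the current index sets, the increment of $Y_i$ is $\mathcal N(x_{i,t}^2/2,\,x_{i,t}^2)$. Call $i$ *bad* if $Y_{i,T}>1$. An index that is active but not good is bad. Finally, define
$$K_{I,i}=\mathbb E_I\sum_tx_{i,t}^2,\qquad K=\max_I\sum_{i\in I}K_{I,i},\qquad R=\max_I\mathbb E_I\sum_tD_t<\infty.$$

**Lemma 2.** With $N$ as in Theorem 2,
$$K\le\frac{2eb}{2^Ln}R+\frac{4eTN}n(R+2TN),\tag{4}$$
$$R\le eTN+10\cdot2^LK,\tag{5}$$
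$$|\operatorname{Gerr}|\le\frac{6eTN+11K}n+2\sqrt{K/n}.\tag{6}$$

### B.2 Proof of Lemma 2

**Good examples are comparable to fresh ones.** By (2), on $\{i\in G_t\}$ the law of $(S,\Pi_{t-1})$ under $Q_I$ has density at most $e^{Y_{i,t-1}}\le e$ with respect to $Q_{I\setminus i}$. So, for nonnegative $F=F(S_{-i},\Pi_{t-1})$ and $\psi=\psi(w,z)$,
$$\mathbb E_I\big[\mathbf 1_{i\in G_t}F\,\psi(W_{t-1},z_i)\big]\le e\,\mathbb E_{I\setminus i}[F]\ \sup_w\mathbb E_{z\sim\mathcal D}\psi(w,z).\tag{7}$$

Choose measurably the projection $O_l(w)$ onto the span of the mean gradient at $w$ and the covariance eigenvectors with indices $j$ satisfying $\lambda_j>c_l$. Set
$$\psi(w,z)=\sum_l\frac{2^l}{c_l}|(\mathbb I-O_l(w))\nabla\ell(w;z)|^2,$$
$$N_1=\sum_l2^l\big(1+\#\{j:\lambda_j>c_l\}\big),\qquad N_2=\sum_l2^l\sum_{\lambda_j\le c_l}\frac{\lambda_j}{c_l}.$$
Then $N_1+N_2=N$ and $\mathbb E_{z\sim\mathcal D}\psi(w,z)\le N_2$. Lemma 1(d), followed by (7), gives
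$$\sum_{i\in G_t}\omega_i\le N_1+\frac1n\sum_{i\in G_t}\psi(W_{t-1},z_i),\qquad \mathbb E_I\sum_{i\in G_t}\omega_i\le eN.\tag{8}$$

**Proof of (4).** The projections $P_l-P_{l+1}$ are mutually orthogonal, and $\operatorname{tr}\Xi\le\sum_m2^m|E_m|$. Also $|(P_{l-1}-P_l)v_i|\le\operatorname{dist}(v_i,V_{E_l})$. Since $x_{i,t}=0$ when $i$ is selected, (3) gives, for $i\in G_t$,
$$x_{i,t}^2\le\frac2{cn^2}\Big(\sum_m2^m|E_m\setminus i|\Big)\Big[2^{-L}|v_i-\mu_t|^2+\sum_{l=1}^L2^{1-l}\operatorname{dist}(v_i,V_{E_l})^2\Big].$$
For $j\ne i$, given the past,
$$\mathbb E\big[\mathbf 1_{j\in E_m}\operatorname{dist}(v_i,V_{E_l})^2\big]\le nc_l\,\pi_{m,j}\,\pi_{l,i}.$$
For $m\ne l$ this follows from independence and Lemma 1(c). For $m=l$ it follows from Lemma 1(c) and the negative correlation in Lemma 1(a). Substituting $c_l=4^lTc$ yields
$$\mathbb E_I[x_{i,t}^2\mid\text{past}]\le\mathbf 1_{i\in G_t}(D_t-\omega_i)\Big[\frac{2|v_i-\mu_t|^2}{2^Lcn^2}+\frac{4T\omega_i}n\Big].\tag{9}$$

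Let $D_t^{-i}$ be the value of $D_t$ computed from the active set $A_t\setminus i$. By Lemma 1(a), $D_t-\omega_i\le D_t^{-i}$, and therefore $D_t\le D_t^{-i}+2^{L+1}$. The variable $D_t^{-i}$ is a function of $(S_{-i},\Pi_{t-1})$. Under $Q_{I\setminus i}$ it is the variable $D_t$ of that process, so $\mathbb E_{I\setminus i}\sum_tD_t^{-i}\le R$.

Sum (9) over $i$ and $t$ and take expectations. The population variance of the gradient is at most $cb$. By (7), the first term therefore contributes at most $2ebR/(2^Ln)$. By (8) and (7), the second contributes at most
$$\frac{4T}n\sum_t\mathbb E_I\Big[N_1D_t+\frac1n\sum_{i\in G_t}(D_t^{-i}+2^{L+1})\psi(W_{t-1},z_i)\Big]\le\frac{4T}n\big[N_1R+eN_2(R+2^{L+1}T)\big].$$
Since $2^L\le N$, this proves (4). In particular, $K$ is finite.

**Proof of (5).** The variable $Y_{i,T}$ is the sum of $\frac12\sum_tx_{i,t}^2$ and a martingale term with second moment $K_{I,i}$. Markov's and Chebyshev's inequalities, each at level $1/2$, give the first of the bounds
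$$Q_I(i\text{ is bad})\le5K_{I,i},\qquad \mathbb E_I|Y_{i,T}|\le\tfrac12K_{I,i}+\sqrt{K_{I,i}},\tag{10}$$
and Cauchy–Schwarz gives the second.

We have $\mathbb E_I\sum_tD_t=\mathbb E_I\sum_t\sum_l2^l|E_l|$. Indices that are good when selected contribute at most $eTN$, by (8). Any other selected index is bad. It is selected in only one step, so it contributes less than $2^{L+1}$. Now (10) gives (5).

**Proof of (6).** Take $I=[n]$. Since $|r_i|\le\operatorname{dist}(v_i,V_{E_0})$, Lemma 1(c) gives $\mathbb E[q_i\mid\text{past}]\le2\pi_{0,i}$. So an active index is selected with conditional probability at most $3\omega_i$. By (8) and (10), the expected number of indices ever selected is at most $3eTN+5K$.

On the event that $i$ is never selected, let $f$ be the density of $Q_I$ with respect to $Q_{I\setminus i}$. Either $Y_{i,T}>1$, or $f\le e^{Y_{i,T}}$ by (2). In both cases $(1-1/f)_+\le|Y_{i,T}|$. Hence
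$$\operatorname{TV}(Q_I,Q_{I\setminus i})\le Q_I(i\text{ is ever selected})+\mathbb E_I|Y_{i,T}|.$$
The variable $\mathcal R_{\mathcal D}(W_T)-\ell(W_T;z_i)$ lies in $[-1,1]$ and has mean zero under $Q_{I\setminus i}$. Thus
$$|\operatorname{Gerr}|\le\frac2n\sum_i\operatorname{TV}(Q_I,Q_{I\setminus i}).$$
Applying (10) and Jensen's inequality gives (6). ∎

### B.3 Proof of Theorem 2 and of the Upper Bound in Theorem 1

Insert (4) into (5). The hypotheses give $20eb/n\le1/4$ and $40e\,2^LTN/n\le1/4$. Therefore
$$R\le eTN+\tfrac14R+\tfrac14(R+2TN),$$
and so $R\le7TN$. Returning to (4),
$$\sqrt{K/n}\le\frac{10}n\sqrt{TN(TN+2^{-L}b)}\le0.035.$$
By (6), $|\operatorname{Gerr}|\le6eTN/n+2.4\sqrt{K/n}$. This implies Theorem 2.

For Theorem 1 we may assume $\Phi\le n/3000$, since $|\operatorname{Gerr}|\le1$. Let $L\ge0$ be least with $2^L\ge b/(32\Phi)$, so that $2^L\le\max\{1,b/(16\Phi)\}$. By (1), $T\le\Phi$ and $Tb\le\Phi^2$. Hence $2^LT\le\Phi$.

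For $x\ge0$, summing geometric series gives
$$\sum_{l\ge1}\min(2^l,x2^{-l})\le\min(x,4\sqrt x).$$
Apply this with $x=\lambda_j/(Tc)$, using the first bound for $\lambda_j<c$ and the second otherwise. We obtain
$$TN\le2^{L+1}T+Tk+k+4\sqrt T\kappa\le6\Phi.$$
Consequently $2^LTN\le6\max\{\Phi,b/16\}\le n/500$. Theorem 2 applies and gives $|\operatorname{Gerr}|\le41(6+\sqrt{192})\Phi/n\le820\,\Phi/n$. ∎

## C Supplementary Materials of Section 4: The Lower Bound

### C.1 Realize an Adaptive Analyst by a Loss

Put $r=T-1$. An *analyst* consists of:

- a distribution $\mathcal D$ on a finite set;
- a grid $\Gamma=\{-K_0\delta,\dots,K_0\delta\}^m$ with mesh $\delta$;
- queries $q_t(z;h)\in\mathbb R^m$, for $t\le r$ and $h\in\Gamma^{t-1}$, such that the $j$-th eigenvalue of $\operatorname{Cov}_{\mathcal D}q_t(\cdot;h)$ is at most $\lambda_j/4$;
- a test $\varphi(z;h)\in[0,1]$, for $h\in\Gamma^r$.

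The analyst plays the following game with a noise rule. Let $d_0=2mT$, and write points of $\mathbb R^{d_0}$ as $x=(x_1,\dots,x_T,\tau)$ with $\tau=(\tau_1,\dots,\tau_T)$ and all blocks in $\mathbb R^m$. Encode $a\in\Gamma$ by the positive integer vector $\bar a=a/\delta+(K_0+1)\mathbf 1$. Set $a_0=0$ and $q_T=0$.

Fix $H>0$ and $d>d_0$. For $h=(a_1,\dots,a_{t-1})$, let $\tilde v_t(z;h)\in\mathbb R^{d_0}$ equal $q_t(z;h)$ in block $x_t$, equal $-H\bar a_{t-1}/\eta_t$ in block $\tau_t$, and vanish elsewhere.

Independently draw $S\sim\mathcal D^n$, a uniform isometry $U:\mathbb R^{d_0}\to\mathbb R^d$, and uniform shifts $\theta_t\in[0,1)$. At step $t\le T$, with history $h_{t-1}=(a_1,\dots,a_{t-1})$:

1. The rule receives the vectors $U\tilde v_t(z_i;h_{t-1})$ as gradients and returns $g_t$.
2. Let $y_t$ be block $x_t$ of $U^\top g_t$. For $t\le r$, the answer $a_t$ is $\delta\lfloor y_t/\delta+\theta_t\rfloor$, computed coordinatewise and truncated to $[-K_0\delta,K_0\delta]$.

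Under Constraint 1, given $S$, $U$ and the past, $y_t$ has mean $\frac1n\sum_iq_t(z_i;h_{t-1})$ and total variance at most $c$.

**Lemma 3.** Suppose the rule satisfies the weaker constraint $\mathbb E|\xi_t|^2\le c+\max_{i,j}|v_{t,i}-v_{t,j}|^2$. For every $\varepsilon\in(0,1)$ there are $H$ and $d$ with the following properties. They depend on the analyst only through $m,K_0,\delta$ and a bound on the norms of the queries.

- (i) With probability at least $1-\varepsilon$, every $y_t$ is within $\varepsilon$ of $\operatorname{span}\{q_t(z_i;h_{t-1}):i\in[n]\}$.
- (ii) With the expectation taken in the game,
$$\sup_{\mathcal P(\lambda)}\operatorname{Gerr}\ge\mathbb E\Big[\frac1n\sum_i\varphi(z_i;h_r)-\mathbb E_{z\sim\mathcal D}\varphi(z;h_r)\Big]-2\varepsilon.$$

*Proof.* **Gates.** Let $\zeta=\varepsilon/(12mT)$. Given $\theta_t$, the points rounded to $a$ form a possibly unbounded box. Take a smooth $\chi_{t,a}:\mathbb R^m\to[0,1]$ supported in the interior of this box and equal to $1$ at $\ell_\infty$-distance at least $\zeta\delta$ from its complement. Its gradient can be bounded in terms of $m,\zeta,\delta$ only. Take also a smooth $\beta:\mathbb R^{mT}\to[0,1]$ equal to $1$ on the ball of radius $1/4$ and to $0$ outside the ball of radius $1/3$.

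Let $\nu_t(h)=(\bar a_0,\dots,\bar a_{t-2},0,\dots,0)\in\mathbb Z^{mT}$, with $\nu_1=0$. For $h\in\Gamma^{t-1}$ and $t\le T$, define
$$\gamma_h(x)=\beta\big(\tau/H-\nu_t(h)\big)\,\chi_{t-1,a_{t-1}}(-x_{t-1}/\eta_{t-1}),$$
omitting the second factor when $t=1$. For $h\in\Gamma^r$, define $\gamma'_h(x)=\beta(\tau/H-\nu_{T+1}(h))$. All these gates have disjoint supports. Indeed, the integer vector $\nu_t(h)$ determines $t$ and $a_1,\dots,a_{t-2}$, and the box determines $a_{t-1}$.

Choose $H$ so large that $\sup|\nabla\beta|/H\le\sqrt{\lambda_1}$ and that
$$\sum_t\eta_t|\xi_t|<H/4\tag{11}$$
holds in the game with probability at least $1-\varepsilon/3$. Markov's inequality permits this, because the bound on $\mathbb E|\xi_t|^2$ depends on neither $H$ nor $d$.

**The loss.** Let $\rho$ apply to each coordinate a smooth 1-Lipschitz function that is the identity on $[-\varrho,\varrho]$ and is bounded by $2\varrho$. Set $\ell(w;z)=f(U^\top w;z)$, where
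$$f(x;z)=\frac12+\sum_{t=1}^T\sum_{h\in\Gamma^{t-1}}\gamma_h(x)\langle\rho(x),\tilde v_t(z;h)\rangle+\sum_{h\in\Gamma^r}\gamma'_h(x)\Big(\frac12-\varphi(z;h)\Big).$$
Choose $\varrho$ so small that $|\rho||\tilde v_t|\le1/2$ and $|\rho||\nabla\gamma_h|\le1$ everywhere. Then $f\in[0,1]$.

On the support of $\gamma_h$,
$$\nabla f=(\gamma_hD\rho+\nabla\gamma_h\,\rho^\top)\,\tilde v_t(z;h).$$
The matrix does not depend on $z$ and has operator norm at most $2$. So the $j$-th covariance eigenvalue is at most $\lambda_j$. On the support of $\gamma'_h$, the covariance has rank at most one and trace at most $\lambda_1$. Elsewhere it vanishes. Thus the problem belongs to $\mathcal P(\lambda)$ for all $U$ and $\theta$.

**Unobserved directions.** Let $V_t=\operatorname{span}\{\tilde v_s(z_i;h_{s-1}):s\le t,\ i\in[n]\}$. Choose $\varepsilon'\le\varepsilon$ with
$$\varepsilon'\sum_t\eta_t<\min\{\varrho,\ \zeta\delta\min_t\eta_t\}.$$
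Fix $S$ and a deterministic $h\in\Gamma^r$. Feed the rule the gradients prescribed by $h$, ignoring its answers. Its output $g_t^h$ depends only on its seeds and the restriction of $U$ to the corresponding $V_t$.

Given these, for a unit vector $u\perp V_t$, the vector $Uu$ is uniform on the unit sphere of a space of dimension at least $d-d_0$. The spherical cap bound gives
$$\mathbb P\big(|\langle Uu,g_t^h\rangle|>s|g_t^h|\big)\le2e^{-(d-d_0)s^2/2}.$$
Take a union bound over $t$, over $h$, and over an orthonormal basis of $V_t^\perp$. The actual game agrees with one of these runs. On (11) it also has $|g_t|\le\max|\tilde v_t|+H/\eta_t$. Choose $s$ small and then $d$ large. Outside an event of probability $\varepsilon/3$, (11) then implies
$$\operatorname{dist}(U^\top g_t,V_t)\le\varepsilon'\quad\text{for all }t.\tag{12}$$
Projecting onto block $x_t$ proves (i).

**The training run follows the game.** In the game, $\theta_t$ is independent of $y_t$. So, except with probability $4mT\zeta=\varepsilon/3$, every $y_t$ with $t\le r$ is at $\ell_\infty$-distance at least $2\zeta\delta$ from the complement of its box. Assume this, (11) and (12), and put $X_t=-\sum_{s\le t}\eta_sU^\top g_s$. At $X_{t-1}$:

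- $|\tau/H-\nu_t(h_{t-1})|<1/4$, by (11);
- blocks $x_t$ and $\tau_t$ have norm less than $\varrho$, by (12);
- if $t\ge2$, then $|-x_{t-1}/\eta_{t-1}-y_{t-1}|<\zeta\delta$, by (12).

Hence $f(x;z)=\frac12+\langle x,\tilde v_t(z;h_{t-1})\rangle$ near $X_{t-1}$. By induction, the training run on $\ell$ with the same seeds receives exactly the gradients of the game, and $U^\top W_t=X_t$. Finally $\gamma'_{h_r}(X_T)=1$, so $\ell(W_T;z)=1-\varphi(z;h_r)$.

The exceptional event has probability at most $\varepsilon$, and both gaps lie in $[-1,1]$. Averaging over $U$ and $\theta$ proves (ii). ∎

### C.2 Proof of Theorem 3(a)

**The analyst.** Choose $m_0$ with $\Lambda:=\sum_{j\le m_0}\min(\lambda_j,c)\ge ck/2$, and put $p_j=\min(\lambda_j,c)/\Lambda$ for $j\le m_0$. Note that $\Lambda\le cb\le cn$. For a large integer $M$, set
$$m=m_0+M,\qquad \sigma^2=\Lambda/8,\qquad \vartheta^2=M\lambda_m/8,\qquad K_0=2,\qquad \delta=\vartheta/(6n).$$
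An example is $z=(\iota,J_1,\dots,J_r)$. Its entries are independent, with the identifier $\iota$ uniform on $[M]$ and each $J_t\sim p$.

An identifier $\iota$ is *flagged* once some answer has absolute value $2\delta$ in coordinate $m_0+\iota$. Round $t$ flags it if $|y_{t,m_0+\iota}|\ge2\delta$, and does not flag it if $|y_{t,m_0+\iota}|<\delta$. With $e_j$ the standard basis vectors, define
$$q_t(z;h)=\mathbf 1\{\iota\text{ is unflagged in }h\}\,(\sigma e_{J_t}+\vartheta e_{m_0+\iota}).$$
Then
$$\mathbb Eq_tq_t^\top\preceq2\sigma^2\operatorname{Diag}(p)\oplus\frac{2\vartheta^2}M\mathbb I\preceq\frac14\operatorname{Diag}(\lambda_1,\dots,\lambda_m),$$
as required. The test is the indicator that $\iota$ is flagged at the end.

**Many clusters must be used.** Before round $t$, let $\alpha_t$ be the unflagged fraction of the sample. Let $n_j$ count the unflagged examples with $J_t=j$. Given $S$, $U$ and the past, $y_{t,j}$ has mean $\mu_j=\sigma n_j/n$. Let $C_t$ count the $j$ with $n_j\ge1$ and $y_{t,j}\ge\mu_j/2$.

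Under the same conditioning,
$$\mu_j/2\le\mathbb E[y_{t,j}\mathbf 1\{y_{t,j}\ge\mu_j/2\}].$$
Two applications of Cauchy–Schwarz give
$$\mathbb E[C_t\mid S,U,\text{past}]\ge\sum_{j:\,n_j\ge1}\frac{\mu_j^2}{4\,\mathbb E[y_{t,j}^2\mid S,U,\text{past}]}\ge\frac{\sigma^2\alpha_t^2}{4(c+\sum_j\mu_j^2)}.$$
Each $n_j$ is at most the full cluster count, which is $\operatorname{Bin}(n,p_j)$. Hence
$$\mathbb E\sum_j\mu_j^2\le\sigma^2\Big(\frac1n+\sum_jp_j^2\Big)\le\frac\Lambda8\Big(\frac1n+\frac c\Lambda\Big)\le\frac c4.$$
One more application of Cauchy–Schwarz yields
$$\mathbb EC_t\ge\frac{\sigma^2(\mathbb E\alpha_t)^2}{5c}\ge\frac{k\,(\mathbb E\alpha_t)^2}{80}.\tag{13}$$

**Each used cluster reveals an example.** Take $\varepsilon$ with $\varepsilon(1+\vartheta/\sigma)\le\delta$. Let $\mathcal E$ be the event that Lemma 3(i) holds and the sample identifiers are distinct. Then $\mathbb P(\mathcal E^c)\le\varepsilon+n^2/M$.

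On $\mathcal E$, $y_t$ is within $\varepsilon$ of a combination $\sum_iw_iq_t(z_i;h_{t-1})$ over unflagged examples. Thus no identifier outside the sample is flagged. If cluster $j$ is counted by $C_t$, one of its unflagged examples has $w_i\ge1/(2n)-\varepsilon/\sigma$. The coordinate of $y_t$ at that example's identifier is at least
$$\frac\vartheta{2n}-\varepsilon\Big(1+\frac\vartheta\sigma\Big)\ge2\delta.$$
So round $t$ flags at least $C_t$ new examples.

If $\mathbb E\alpha_{r+1}>1/2$, then $\mathbb E\alpha_t>1/2$ for all $t$. In that case (13) and $C_t\le n$ give
$$1-\mathbb E\alpha_{r+1}\ge\frac{rk}{320n}-r\,\mathbb P(\mathcal E^c).$$
Otherwise $1-\mathbb E\alpha_{r+1}\ge1/2$. The expected population value of the test is at most $n/M+\mathbb P(\mathcal E^c)$. Apply Lemma 3(ii), let $\varepsilon\to0$, and then let $M\to\infty$. ∎

### C.3 Proof of Theorem 3(b)

**The analyst.** Let $m=\#\{j:\lambda_j\ge10^4c\}$, which we may assume is positive. Put $p_j=\sqrt{\lambda_j/c}\,/\kappa'$ for $j\le m$. Take $\delta=\frac14\min_j\sqrt{cp_j}$ and $K_0\ge25\sqrt c/\delta$.

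We use a random analyst. Draw independent secrets $u_{t,j}$ with density $\cos^2(\pi u/2)$ on $[-1,1]$, and set
$$\mu_{t,j}=50u_{t,j}\sqrt{c/\lambda_j}\in[-\tfrac12,\tfrac12].$$
An example consists of independent pairs $(J_t,s_t)_{t\le r}$. Here $J_t\sim p$, and $s_t\in\{\pm1\}$ has conditional mean $\mu_{t,J_t}$.

Let $\hat u_{t,j}$ be $a_{t,j}/(25\sqrt{cp_j})$ clipped to $[-1,1]$. Every example has a score, starting from $M_0(z)=0$. Call $z$ *live* at round $t$ if $|M_{t-1}(z)|<4\sqrt r$. For live $z$, set
$$q_t(z)=\frac{s_t}2\sqrt{\frac{\lambda_{J_t}}{p_{J_t}}}\,e_{J_t},\qquad M_t(z)=M_{t-1}(z)+\frac{s_t\,\hat u_{t,J_t}}{1+s_t\mu_{t,J_t}}.$$
For other $z$, the query is zero and the score is unchanged. Then $\mathbb Eq_tq_t^\top\preceq\frac14\operatorname{Diag}(\lambda_1,\dots,\lambda_m)$ and $|M_r|\le4\sqrt r+2\le6\sqrt r$. Lemma 3 applies to all values of the secrets with the same $H$ and $d$, so we may average its conclusion over them.

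**Fresh examples.** Given the secrets and answers, the score of a fresh example is a martingale. Its increments have conditional variance at most $4/3$. Therefore
$$\mathbb E_{\mathcal D}M_r=0,\qquad \mathbb P_{\mathcal D}(|M_r|\ge4\sqrt r)\le1/12.\tag{14}$$

**Training examples.** Condition on $U$ and on all secrets, data entries, seeds and shifts of rounds before $t$. This fixes the live training examples and their fraction $\alpha_t$. Expectations up to (16) are conditional on this information.

Given also $u_t$, the coordinate $y_{t,j}$ has mean $25\alpha_tu_{t,j}\sqrt{cp_j}$. The total variance of $y_t$ is at most $c+cb/(4n)\le5c/4$. Write $\epsilon_j^2=\mathbb E(\hat u_{t,j}-\alpha_tu_{t,j})^2$. Clipping does not increase this error, and rounding adds at most $0.01$. Hence
$$\sum_jp_j\epsilon_j\le\Big(\sum_jp_j\epsilon_j^2\Big)^{1/2}\le\frac{\sqrt{5/4}}{25}+0.01\le\frac1{4\pi}.\tag{15}$$

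The answer depends on $u_t$ only through the signs of the live examples. A sign $s$ with mean $\mu$ has probability $(1+s\mu)/2$, with logarithmic derivative $s/(1+s\mu)$. Differentiating the finite product likelihood gives
$$\mathbb E\Big[\sum_i(M_t-M_{t-1})(z_i)\,\Big|\,u_t\Big]=\sum_j\frac{\partial\,\mathbb E[\hat u_{t,j}\mid u_t]}{\partial\mu_{t,j}}=\frac{\kappa'}{50}\sum_jp_j\frac{\partial\,\mathbb E[\hat u_{t,j}\mid u_t]}{\partial u_{t,j}}.$$

The prior density vanishes at $\pm1$. Its negative logarithmic derivative $\Psi(u)=\pi\tan(\pi u/2)$ satisfies $\mathbb E[u\Psi(u)]=1$ and $\mathbb E\Psi(u)^2=\pi^2$. By integration by parts, the $j$-th derivative in the last sum has expectation
$$\mathbb E[\Psi(u_{t,j})\hat u_{t,j}]\ge\alpha_t-\pi\epsilon_j.$$
Together with (15), this gives
$$\mathbb E\sum_i(M_t-M_{t-1})(z_i)\ge\frac{\kappa'}{50}\Big(\alpha_t-\frac14\Big).\tag{16}$$

**The test.** The law of the game does not depend on the test, so we can choose the test last. Let $\alpha_{r+1}$ be the fraction of training examples with $|M_r|<4\sqrt r$.

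If $\mathbb E\alpha_{r+1}\le1/2$, take $\varphi=\mathbf 1\{|M_r|\ge4\sqrt r\}$. By (14), its expected gap is at least $5/12$.

Otherwise $\mathbb E\alpha_t>1/2$ for all $t$. Take $\varphi=\frac12+M_r/(12\sqrt r)$. By (14) and (16), its expected gap is at least $\sqrt r\,\kappa'/(2400n)$.

Apply Lemma 3(ii) and let $\varepsilon\to0$. ∎

## D Supplementary Materials of Section 5

*Proof of Theorem 4.* These rules satisfy the hypothesis of Lemma 3. Let $z=\iota$ be uniform on $[M]$, and take
$$m=M,\qquad q_t(z)=\vartheta e_\iota,\qquad \vartheta^2=M\lambda_M/4,\qquad K_0=2,\qquad \delta\le\vartheta/(2n).$$
Flag $\iota$ once an answer has absolute value $2\delta$ in coordinate $\iota$, and let the test indicate flagged identifiers. If $\varepsilon<\delta$, then on the event of Lemma 3(i) only sample identifiers are flagged. The expected population value of the test is thus at most $n/M+\varepsilon$.

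(a) Condition on the past and on a batch containing $i$. The coordinate $y_{t,\iota_i}$ is symmetric about a value of at least $\vartheta/B\ge2\delta$. So each round flags $\iota_i$ with conditional probability at least $B/(2n)$. The expected empirical value of the test is therefore at least $1-(1-\frac B{2n})^{T-1}$. Apply Lemma 3(ii), let $\varepsilon\to0$, and then let $M\to\infty$.

(b) Condition on all the batches. An example that belongs to none of them is independent of $W_T$ and contributes zero to the expected gap. At most $TB$ examples remain, and each contributes at most $1/n$ in absolute value.

(c) Suppose the identifiers are distinct. Then $U^\top\hat C_1U$ is a positive multiple of the projection onto the zero-sum vectors supported on the $n$ identifier coordinates of block $x_1$. Hence $U^\top\Sigma_1U$ is $c/(n-1)$ times that projection, for every $p>0$.

Given the sample, $U$ and the batch, each $y_{1,\iota_i}$ is therefore Gaussian with variance $c/n$. Its identifier is flagged with probability at least $1-4\delta\sqrt{n/(2\pi c)}$. Apply Lemma 3(ii), and let $\varepsilon\to0$, then $\delta\to0$, then $M\to\infty$. The resulting lower bound is $1$. ∎
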